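# A stable neural pushdown automaton with a linear stack is a finite automaton

Claude

*Autonomous unpublished manuscript*

## Abstract

Stogin, Mali and Giles obtained a stable neural pushdown automaton by applying a sigmoid to every cell of a differentiable stack after every operation. We prove that this nonlinearity cannot be removed for any non-regular language. Without it, the memory is the linear superposition stack of Joulin and Mikolov, and a real-time network with one such stack stably recognizes **only regular languages**. The controller may be an arbitrary map on a bounded state space, and the stack is unbounded and stored exactly. For softmax gates, tolerance to small errors in the controller's own arguments already forces regularity. The classical compactness argument does not apply, because a linear stack has infinitely many configurations that it can stably tell apart. We prove a pumping lemma instead. The result is sharp: mixing in any positive fraction of the sigmoid recovers every real-time deterministic pushdown automaton.

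**Keywords:** Neural Stack, Stability, Regular Languages, Pumping Lemma, Random Walks, Lower Bounds.

## 1 Introduction

A stack is what separates a pushdown automaton (PDA) from a finite automaton. Recurrent networks are given differentiable stacks in the hope of making the same step, from regular to context-free languages. Three properties are attractive in such a network.

- It should be *linear in its memory*: the new stack is a weighted average of the pushed, unchanged and popped stacks.
- It should be *stable*: small errors at each step do not change its answer, however long the input.
- It should be *more expressive than a finite automaton*: it recognizes some non-regular language.

The stack of Joulin and Mikolov (2015) has the first property. The neural network pushdown automaton (nnPDA) of Stogin, Mali and Giles (2020) gives up the first and achieves the other two, by passing every cell through a sigmoid at every step. Could a better controller achieve all three?

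It is easy to see that the obvious controller fails. Suppose it gives weight 0.98 to the intended action and 0.01 to each of the others. After 10,000 idle steps, the position of a stored symbol has a standard deviation of about 14 cells, and the symbol is unreadable. A block of 1,000 equal symbols, however, is still easy to read. A controller might write in blocks, use its readings to correct drift, or use the blurring as a clock. A lower bound has to exclude every such strategy.

The contribution of this paper is a lower bound that does so. Every language stably recognized in real time with one linear stack is regular (Theorem 4.1). We assume nothing about how the controller encodes information, and it need not imitate a PDA. The bound is uniform: for a given size and tolerance, there is an input length by which every such network fails on balanced parentheses (Corollary 4.5). In contrast, an arbitrarily weak sigmoid restores the power of the nnPDA (Theorem 5.1).

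## 2 Related Work

The superposition stack (Joulin and Mikolov, 2015) is a standard memory in experiments on formal languages (Suzgun et al., 2019; Delétang et al., 2023). Expressivity results for neural stacks often take a saturated limit in which the operations become exact (Merrill, 2019; Merrill et al., 2020). Stogin, Mali and Giles (2020) avoid this limit. They prove that their stack absorbs small errors at every step, and they show by example how errors accumulate in an earlier stack. They do not prove that their sigmoid is necessary.

The closest lower bound is due to Kaszás, Roy and Murray (2026). They represent the linear stack as the expectation of a random discrete stack (see also DuSell and Chiang, 2024). They deduce that, with bounded logits, a token pushed $k$ steps ago is retrieved with probability $O(k^{-1/2})$. We use the same representation. As they note, their bound concerns the retrieval of a token rather than the correctness of the output, and they do not analyze the controller's state. It therefore leaves redundant encodings open. Chung, Choi and Kim (2026) study the failure of error correction in affine recurrences. In our setting only the memory is affine, and the feedback through the controller is arbitrary.

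Robustness is known to force regularity for probabilistic automata with an isolated cut-point (Rabin, 1963) and for bounded finite-dimensional recurrent networks (Casey, 1996; Maass and Orponen, 1998). Those proofs rest on compactness, which fails here (§3.3). We use their argument only in a last step, after the depth of the stack has been bounded.

Two of our tools adapt classical ideas. Lemma 4.6 uses the double counting behind Sperner's theorem. Lemma 4.7 uses a square function of a kind familiar in ergodic theory (Jones, Ostrovskii and Rosenblatt, 1996). Both are proved in full.

## 3 Probabilistic Representation of a Linear Stack

We define the stack in §3.1 and the network in §3.2. An example in §3.3 shows what a linear stack can do. Throughout, $\|\cdot\|$ is the maximum norm and $|\cdot|$ is the Euclidean norm.

### 3.1 The stack

Let $h_H(x)=1/(1+e^{-Hx})$. For $\gamma\in[0,1]$, put
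$$\varphi_\gamma(x)=(1-\gamma)x+\gamma\,h_H(x-\tfrac12).$$

**Definition 3.1** *(Stack, vectorized version).* A stack of width $m$ is a sequence $K=(K_0,K_1,\dots)$ of vectors in $[0,1]^m$, with top $K_0$. A *gate* is a probability vector $p=(p_+,p_0,p_-)$. For $C\in[0,1]^m$, define
$$(\pi^\gamma(p,C)K)_i=\varphi_\gamma\big(p_+K_{i-1}+p_0K_i+p_-K_{i+1}\big),\qquad K_{-1}:=C,$$
where $\varphi_\gamma$ acts on each coordinate.

The operator of Stogin, Mali and Giles is the case $\gamma=1$. The *linear stack* is the case $\gamma=0$, which we assume until §5.

**Definition 3.2** *(Stack, randomized version).* Fix gates $p^1,\dots,p^T$ and vectors $C^1,\dots,C^T$. Let $X_1,\dots,X_T\in\{+1,0,-1\}$ be independent, with $X_t$ distributed according to $p^t$. Starting from the zero stack $Z^0$, form $Z^t$ by pushing $C^t$ if $X_t=1$, doing nothing if $X_t=0$, and deleting the top cell if $X_t=-1$. Put
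$$S_t=X_1+\dots+X_t,\qquad \mu_t=\mathbb E S_t,\qquad D_t=S_t-\min_{0\le r\le t}S_r,\qquad d_t=\mathbb E D_t.$$

Here $D_t$ counts the pushed cells that are still present, and we call $d_t$ the *mean depth*. It changes by at most $1$ in a step. If $K^0=0$ and $K^t=\pi^0(p^t,C^t)K^{t-1}$, then induction on $t$ gives
$$K^t=\mathbb E Z^t,\qquad Z^t_i=0\ \text{ for } i\ge D_t.\tag{1}$$
The gates are fixed before the $X_t$ are drawn, so this holds however a controller chose them.

We will use Hoeffding's inequality in the following form. For $s<t$, $x\ge0$ and either sign,
$$\mathbb P\big(\pm[(S_t-S_s)-(\mu_t-\mu_s)]\ge x\big)\le e^{-x^2/(2(t-s))}.\tag{2}$$

### 3.2 The stack network

Inputs are words over a finite alphabet $\Sigma$, followed by an end marker $\mathfrak E$.

**Definition 3.3** *(Stack network).* A network with $n$ state neurons and stack width $m$ consists of an initial state $Q^0\in[0,1]^n$, an accepting set $\mathcal A\subseteq[0,1]^n$, and an arbitrary function $F$, the *controller*. It maps a state, a reading in $[0,1]^m$ and an input symbol to a new state, a gate and a vector in $[0,1]^m$.

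**Definition 3.4** *(Stable recognition).* Let $0<\epsilon<1$. An *$\epsilon$-run* on $a_1\dots a_T$ starts from $Q^0$ and $K^0=0$, and proceeds by
$$(Q^t,\hat p^t,C^t)=F(\tilde Q^{t-1},\tilde R^{t-1},a_t),\qquad K^t=\pi^\gamma(p^t,C^t)K^{t-1}.$$
The arguments $\tilde Q^{t-1}\in[0,1]^n$, $\tilde R^{t-1}\in[0,1]^m$ and the executed gate $p^t$ may be chosen freely, subject to
$$\|\tilde Q^{t-1}-Q^{t-1}\|\le\epsilon,\qquad \|\tilde R^{t-1}-K^{t-1}_0\|\le\epsilon,\qquad \|p^t-\hat p^t\|\le\epsilon.$$
The network *recognizes $L$ with tolerance $\epsilon$* if every $\epsilon$-run on $w\mathfrak E$ ends in $\mathcal A$ when $w\in L$, and outside $\mathcal A$ when $w\notin L$. It *stably recognizes* $L$ if this holds for some $\epsilon$.

Only the final answer has to be stable. The stack need not resemble any discrete stack, and no noise is added to its cells.

### 3.3 An example network

Take $m=1$. On the letter $a$, the controller requests a pure push with $C=1$. On $b$, it requests a pure pop with $C=0$. At $\mathfrak E$, it accepts if the reading exceeds $1/2$. We claim that for $\epsilon=10^{-8}$ and every $i\ge1$, all $\epsilon$-runs accept $a^ib^j$ when $j\le i/2$ and reject it when $j\ge2i$.

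Fix a run on $a^ib^j$. Call a step *faulty* if $X_t$ is not the requested move. Faults are independent, each with probability at most $\epsilon$. The probability that, for some $k$, at least $k/8$ of the last $k$ steps are faulty is at most $\sum_{k\ge1}2^k\epsilon^{k/8}=1/4$. Outside this event, for every $k$, the sum of the last $k$ moves is within $k/4$ of the requested sum.

If $j\ge2i$, the requested sum is always at most $-k/3$, so the random stack ends empty. If $j\le i/2$, the requested total is at least $(i+j)/3$, so the stack ends nonempty. Moreover, all the final sums within $b^j$ are negative, so nothing pushed during $b^j$ survives. By (1), the top is at most $1/4$ in the first case and at least $3/4$ in the second. This proves the claim.

No finite automaton separates these two sets of words. It would reach the same state on $a^{4^x}$ and $a^{4^y}$ for some $x<y$, and then fail on the suffix $b^{2\cdot4^x}$. So a linear stack does provide stable, unbounded memory. Our proof must use the fact that a recognizer answers stably on *every* word.

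## 4 Neural Network with Linear Stack Memory

In §4.1 we state the main theorem and reduce it to a pumping proposition. We prove two estimates in §4.2, find places to cut a run in §4.3, and prove the proposition in §4.4.

### 4.1 Stability implies regularity

**Theorem 4.1.** For all $n,m,\epsilon$ there is an integer $N=N(n,m,\epsilon)$ with the following property. If a network with $n$ state neurons and a linear stack of width $m$ recognizes $L$ with tolerance $\epsilon$, then $L$ is accepted by a deterministic finite automaton with at most $N$ states.

We single out one run on each word.

**Definition 4.2** *(Reference run and imitation).* The *reference run* is the $\epsilon$-run in which $F$ receives its exact arguments and
$$p^t=(1-\epsilon)\hat p^t+\epsilon\,(\tfrac13,\tfrac13,\tfrac13).$$
A word $u'$ *imitates* $u$ if, for every $z\in\Sigma^*$, some $\epsilon$-run on $u'z\mathfrak E$ ends in the same state as the reference run on $uz\mathfrak E$.

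Every gate entry in a reference run is at least $\eta:=\epsilon/3$. If the network recognizes $L$ with tolerance $\epsilon$ and $u'$ imitates $u$, then the two words are Myhill–Nerode equivalent: $uz\in L$ if and only if $u'z\in L$.

**Lemma 4.3.** Suppose the reference run on $u$ ends in $(Q,K)$ and some $\epsilon$-run on $u'$ ends in $(Q',K')$. If $\|Q-Q'\|\le\epsilon$ and $\sup_i\|K_i-K'_i\|\le\epsilon$, then $u'$ imitates $u$.

*Proof.* Continue the run on $u'$ with the same arguments to $F$, and the same gates, as the reference run uses on $z\mathfrak E$ after $u$. The states agree from the first new step on. Both stacks undergo the same averaging operations with the same pushed vectors, so their distance never exceeds $\epsilon$. Hence the continuation is an $\epsilon$-run. ∎

The next proposition holds for every network with a linear stack, whether or not it recognizes a language.

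**Proposition 4.4** *(Pumping).* For all $n,m,\epsilon$ there is an integer $B$ with the following property. If the reference run on a word $u$ of length $T$ has $d_T\ge B$ and $d_t<B$ for all $t<T$, then $u$ is imitated by a word obtained by deleting a nonempty factor of $u$.

*Proof (of Theorem 4.1).* Choose a shortest word in each Myhill–Nerode class. Its reference run has mean depth below $B$ throughout. Otherwise Proposition 4.4 would replace one of its prefixes by a shorter equivalent word.

By (1) and Markov's inequality, every coordinate of the final cell $K_i$ lies in $[0,B/(i+1)]$. It therefore lies in $[0,\epsilon]$ when $i\ge B/\epsilon$.

Divide $[0,1]$ into $\lceil1/\epsilon\rceil$ intervals of length at most $\epsilon$. The *box* of a word records the interval containing each coordinate of its final state and of its first $\lceil B/\epsilon\rceil$ cells. By Lemma 4.3, two chosen words with the same box are equivalent. So the number of classes is at most
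$$N=\lceil1/\epsilon\rceil^{\,n+m\lceil B/\epsilon\rceil}.$$
The Myhill–Nerode theorem completes the proof. ∎

**Corollary 4.5.** Every network with $n$ state neurons and a linear stack of width $m$ has an $\epsilon$-run that misclassifies a word of length at most $2N$ for the language of balanced parentheses.

*Proof.* Write $a$ and $b$ for the left and right parentheses. Either the reference run on $a^N$ reaches mean depth $B$, or it does not and two of the words $a^0,\dots,a^N$ have the same box. In both cases $a^i$ imitates $a^j$ for some $i<j\le N$. Some $\epsilon$-run on $a^ib^j$ then gives the same answer as the reference run on $a^jb^j$. ∎

To prove Proposition 4.4, we will find times $s<s'$ such that the steps after $s'$ can be applied to $K^s$ in place of $K^{s'}$ without the controller noticing. The two stacks may be far apart cell by cell. But for many choices of $s'$, later readings depend essentially on certain local averages only. We will show that these averages have too few possible descriptions to be all distinct.

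For the rest of this section, fix the reference run in Proposition 4.4 and its randomized version, and put $\kappa=4/\sqrt\eta$.

### 4.2 Smoothing and energy

For a finitely supported $g:\mathbb Z\to\mathbb R$, let $V(g)=\sum_y|g(y+1)-g(y)|$. The first lemma says that old cells influence new ones through weights of small total variation.

**Lemma 4.6** *(Smoothing).* Let $s<t\le T$ and $k=t-s$.

(a) For every $y$, we have $\mathbb P(S_t-S_s=y)\le\kappa/\sqrt k$.

(b) Apply the stack operations of steps $s+1,\dots,t$ to two stacks whose difference is $\Delta$. The resulting difference in cell $i$ is $\sum_{j\ge0}f(j)\Delta_j$, where
$$0\le f(j)\le\mathbb P(S_t-S_s=i-j),\qquad V(f)\le\kappa/\sqrt k.$$

*Proof.* Write $Y=S_t-S_s$. Let $A$ be an event, determined by $X_{s+1},\dots,X_t$, that is preserved when any of these variables is decreased. We first show that $g(y)=\mathbb P(A,\,Y=y)$ satisfies $V(g)\le\kappa/\sqrt k$.

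Set
$$U_0=\sum_{r=s+1}^t\frac{\mathbf 1\{X_r=0\}}{p^r_0},\qquad U_-=\sum_{r=s+1}^t\frac{\mathbf 1\{X_r=-1\}}{p^r_-}.$$
Each has mean $k$ and variance at most $k/\eta$. Changing $X_r$ from $0$ to $-1$ preserves $A$ and lowers $Y$ by one. By independence,
$$\mathbb P(A,\,Y=y+1\mid X_r=0)\le\mathbb P(A,\,Y=y\mid X_r=-1).$$
Summing over $r$ gives $\mathbb E[U_0;\,A,\,Y=y+1]\le\mathbb E[U_-;\,A,\,Y=y]$. Hence
$$k\big(g(y+1)-g(y)\big)\le\mathbb E\big[|U_0-k|;\,Y=y+1\big]+\mathbb E\big[|U_--k|;\,Y=y\big].$$
The positive increments of $g$ therefore sum to at most $2/\sqrt{\eta k}$. Since $g$ has finite support, the negative increments have the same total size. Thus $V(g)\le\kappa/\sqrt k$.

Taking $A$ to be the sure event proves (a), because $\max g\le V(g)$.

For (b), apply the same random moves to both stacks. Newly pushed cells agree. The old cell $j$ survives and ends in position $i$ exactly when $Y=i-j$ and
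$$S_t-S_r\le i\quad\text{for all }s\le r\le t.$$
This last event is preserved when a move is decreased. Take it as $A$, and put $f(j)=g(i-j)$. ∎

Next we measure how much a stack oscillates. For a finitely supported stack $z$, let
$$z[a;l]=\frac1l\sum_{a\le i<a+l}z_i.$$
For a power of two $\Lambda\ge2$, define the *energy*
$$\Phi_\Lambda(z)=\sum_{\ell\ge0}\ \sum_{q=0}^{\Lambda-1}\big|z[q2^\ell;2^\ell]-z[0;\Lambda2^\ell]\big|^2.$$
At each scale $2^\ell$, this compares the top $\Lambda$ windows with their common mean.

A single stack can have large energy, but a suitable average over time is bounded. Call $s\in\{0,\dots,T-1\}$ a *base time* if $S_r>S_s$ for all $s<r\le T$. Define the *weight* of $s$ by
$$\omega(s)=\mathbb P(s\text{ is a base time}).$$

**Lemma 4.7** *(Energy).* We have $\sum_s\omega(s)=d_T$ and
$$\sum_s\omega(s)\,\Phi_\Lambda(K^s)\le m\Lambda(\log_2\Lambda)\,d_T.$$

*Proof.* The base times are exactly the last visits of the walk to the levels $y$ with $\min_rS_r\le y<S_T$. There are $D_T$ of them, which proves the first claim.

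Let $\theta$ denote deletion of the top cell, and write $\Lambda=2^\rho$. Take a stack $z$ with at most $D$ nonzero cells, and extend it by zero to negative indices. Put
$$E_\ell=\sum_{a\in\mathbb Z}\big|z[a;2^\ell]\big|^2.$$
By convexity, $0\le E_\ell\le E_0\le mD$. Since $z[a;\Lambda2^\ell]$ is the mean of its $\Lambda$ window averages,
$$\sum_{a\in\mathbb Z}\ \sum_{q=0}^{\Lambda-1}\big|z[a+q2^\ell;2^\ell]-z[a;\Lambda2^\ell]\big|^2=\Lambda(E_\ell-E_{\ell+\rho}).$$
The sum over $\ell$ telescopes, so
$$\sum_{a\ge0}\Phi_\Lambda(\theta^az)\le\Lambda(E_0+\dots+E_{\rho-1})\le m\Lambda\rho D.\tag{3}$$

If $s$ is a base time, then no cell of $Z^s$ is deleted later, so $Z^s=\theta^{S_T-S_s}Z^T$. Different base times give different exponents. The event that $s$ is a base time depends only on $X_{s+1},\dots,X_T$, so it is independent of $Z^s$. Finally, $\Phi_\Lambda$ is convex. Therefore
$$\sum_s\omega(s)\Phi_\Lambda(K^s)\le\sum_s\omega(s)\,\mathbb E\Phi_\Lambda(Z^s)=\mathbb E\sum_{s\text{ base}}\Phi_\Lambda(Z^s)\le\mathbb E\sum_{a\ge0}\Phi_\Lambda(\theta^aZ^T).$$
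Now apply (3) with $D=D_T$. ∎

### 4.3 Good times and their sketches

From here on, asymptotic notation refers to $B\to\infty$ with $n,m,\epsilon$ fixed. It is uniform over all networks and words. Put
$$\lambda=\sqrt{8\ln B},\qquad \ell^*=\lceil2\log_2B\rceil,$$
and let $\Lambda$ be the least power of two with $\Lambda\ge16\kappa\lambda/\epsilon$. Thus $e^{-\lambda^2/2}=B^{-4}$ and $\Lambda=O(\sqrt{\log B})$.

**Definition 4.8** *(Good time).* A time $s\in\{0,\dots,T-1\}$ is *good* if:

- **(G1)** $B/8\le T-s\le B^3$;
- **(G2)** $\mu_t\ge\mu_s-\lambda\sqrt{t-s}$ for all $s\le t\le T$;
- **(G3)** $\Phi_2(K^s)\le16m$ and $\Phi_\Lambda(K^s)\le8m\Lambda\log_2\Lambda$.

Condition (G2) limits how fast the controller can pop down to old cells. They are blurred by the time it reads them.

**Lemma 4.9.** For large $B$, there are at least $B/2$ good times.

*Proof.* We bound the total weight of the times that are not good.

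*Old times.* Let $M=\lceil(40\kappa B)^2\rceil$. We have $d_t\le2B$ for all $t\le T$. Any increment $Y=S_t-S_r$ with $r\le t\le T$ satisfies $\max(Y,0)\le D_t$, so $\mathbb E\max(Y,0)\le2B$.

If $t-r=M$, Lemma 4.6(a) gives $\mathbb P(|Y|<10B)\le1/2$. Hence $\mathbb E|Y|\ge5B$, and
$$\mathbb EY=2\,\mathbb E\max(Y,0)-\mathbb E|Y|\le-B.$$
Now let $k=T-s>B^3$. For large $B$ we have $k\ge6M$. Splitting the last $k$ steps into blocks of length $M$ and one remainder gives
$$\mu_T-\mu_s\le2B-B\lfloor k/M\rfloor\le-\frac{Bk}{2M}.$$
By (2),
$$\omega(s)\le\mathbb P(S_T>S_s)\le e^{-B^2k/(8M^2)}.$$
Since $M=O(B^2)$, the sum over $k>B^3$ is $O(B^2e^{-cB})=o(1)$, for some $c=c(\epsilon)>0$.

*Recent times.* The times with $T-s<B/8$ have total weight at most $B/8$.

*Failure of (G2).* If $t$ witnesses the failure at $s$, then (2) gives $\omega(s)\le\mathbb P(S_t>S_s)\le B^{-4}$. Such times with $T-s\le B^3$ have total weight at most $1/B$.

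*Failure of (G3).* By Lemma 4.7 and Markov's inequality, each of the two bounds fails on a set of weight at most $d_T/8$.

The good times thus have weight at least $\frac34d_T-\frac B8-o(1)\ge B/2$. Each has weight at most $1$. ∎

The next lemma shows that stacks of low energy have short descriptions.

**Lemma 4.10** *(Sketches).* Each stack satisfying the two bounds in (G3) can be assigned one of $B^{o(1)}$ *sketches*, so that stacks $K,K'$ with the same sketch satisfy
$$\big\|K[q2^\ell;2^\ell]-K'[q2^\ell;2^\ell]\big\|\le\epsilon/2\qquad(0\le\ell\le\ell^*,\ 0\le q<\Lambda).\tag{4}$$

*Proof.* Let $\delta=\epsilon/12$ and $y_\ell=K[0;\Lambda2^\ell]$. To *round* a vector, round each coordinate down to a multiple of $\delta$. Since
$$\Phi_2(K)=2\sum_{\ell\ge0}\big|K[0;2^\ell]-K[0;2^{\ell+1}]\big|^2,$$
the Cauchy–Schwarz inequality gives $\sum_{\ell<\ell^*}|y_{\ell+1}-y_\ell|\le\sqrt{8m\ell^*}$.

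Mark the index $0$. Then go through $\ell=1,\dots,\ell^*$, and mark $\ell$ whenever $y_\ell$ differs by more than $\delta$, in maximum norm, from its value at the previous mark. There are at most $1+\sqrt{8m\ell^*}/\delta$ marks.

Call a pair $(\ell,q)$ in the range of (4) *exceptional* if $\|K[q2^\ell;2^\ell]-y_\ell\|>\delta$. By (G3), there are at most $8m\Lambda(\log_2\Lambda)/\delta^2$ exceptional pairs.

The sketch lists each mark with its rounded $y_\ell$, and each exceptional pair with its rounded window average. This determines every window average in (4) to within $3\delta$. Two stacks with the same sketch therefore differ there by at most $6\delta=\epsilon/2$.

The list has $O(\sqrt{\log B}\,\log\log B)$ entries, each with $(\log B)^{O(1)}$ possible values. The number of sketches is thus at most
$$\exp\!\big(O(\sqrt{\log B}\,(\log\log B)^2)\big)=B^{o(1)}.\qquad∎$$

### 4.4 Proof of the pumping proposition

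*Proof (of Proposition 4.4).* Label each good time $s$ by four items:

1. the intervals of length at most $\epsilon$, as in §4.1, that contain the coordinates of $Q^s$;
2. the sketch of $K^s$;
3. the integer $\lfloor\lambda^4\ln(T-s)\rfloor$;
4. the integer $\lfloor d_s/B^{1/4}\rfloor$.

These take $O(1)$, $B^{o(1)}$, $O(\log^3B)$ and $O(B^{3/4})$ values, respectively. So there are at most $B^{3/4+o(1)}$ labels. By Lemma 4.9, for large $B$, two good times $s<s'$ have the same label.

Put $\Delta=K^{s'}-K^s$, so that $\|\Delta_j\|\le1$ for all $j$. The two stacks satisfy (4), and
$$\|Q^s-Q^{s'}\|\le\epsilon,\qquad \frac{s'-s}{T-s'}\le e^{\lambda^{-4}}-1\le\frac2{\lambda^4},\qquad d_{s'}-d_s\le B^{1/4}.\tag{5}$$

Let $u'=a_1\dots a_s\,a_{s'+1}\dots a_T$. On $u'$, follow the reference run for $s$ steps. Then replay its steps $s'+1,\dots,T$, with the same arguments to $F$ and the same gates. Keeping the original time indices, the replayed stacks are
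$$\hat K^{s'}=K^s,\qquad \hat K^t=\pi^0(p^t,C^t)\hat K^{t-1}\quad(s'<t\le T).$$
We will prove that
$$\|K^t_0-\hat K^t_0\|\le\epsilon\quad(s'\le t<T),\tag{6}$$
$$\sup_i\|K^T_i-\hat K^T_i\|\le\epsilon.\tag{7}$$
By (5) and (6), the replay is an $\epsilon$-run on $u'$. It ends in the state $Q^T$. Then (7) and Lemma 4.3 show that $u'$ imitates $u$.

*Proof of (6).* For $t=s'$, use (4) with $\ell=q=0$. Otherwise let $k=t-s'$, so that $1\le k\le B^3$. By Lemma 4.6(b),
$$K^t_0-\hat K^t_0=\sum_{j\ge0}f(j)\Delta_j,\qquad \sum_jf(j)\le1,\qquad V(f)\le\kappa/\sqrt k.$$
Let $\ell\ge0$ be least with $\Lambda2^\ell\ge2\lambda\sqrt k$. Then
$$2^\ell-1\le\frac{4\lambda\sqrt k}{\Lambda}\le\frac{\epsilon\sqrt k}{4\kappa},$$
and in particular $\ell\le\ell^*$. By (G2) at $s'$ and (2),
$$\sum_{j\ge\Lambda2^\ell}f(j)\le\mathbb P\big(S_t-S_{s'}\le-2\lambda\sqrt k\big)\le B^{-4}.$$

Split the indices $j<\Lambda2^\ell$ into $\Lambda$ consecutive windows $W$ of length $2^\ell$. On each window, write $f$ as its minimum plus a remainder. By (4), the constant parts contribute a vector of norm at most $\frac\epsilon2\sum_jf(j)\le\frac\epsilon2$. Each remainder vanishes somewhere in its window, so together they contribute at most
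$$(2^\ell-1)\sum_W\big(\max_Wf-\min_Wf\big)\le(2^\ell-1)V(f)\le\frac\epsilon4.$$
The total is at most $3\epsilon/4+B^{-4}$, which proves (6) for large $B$.

*Proof of (7).* We first bound the partial sums of $\Delta$. Let
$$\alpha=S_s-\min_{s\le r\le s'}S_r,\qquad \beta=S_{s'}-\min_{s\le r\le s'}S_r.$$
The stack $Z^{s'}$ arises from $Z^s$ by deleting $\alpha$ top cells and then adding $\beta$ new ones. For fixed $J$, one deletion or addition changes each coordinate of the sum of cells $0,\dots,J$ by at most $1$. Also $S_{s'}-S_s\le D_{s'}-D_s$, because the running minimum cannot increase. Hence
$$\Big\|\sum_{j=0}^J\Delta_j\Big\|\le\mathbb E(\alpha+\beta)\le2\,\mathbb E\alpha+d_{s'}-d_s.$$
By (G2) at $s$ and Doob's $L^2$ maximal inequality,
$$\mathbb E\alpha\le\lambda\sqrt{s'-s}+\mathbb E\max_{s\le r\le s'}\big|(S_r-S_s)-(\mu_r-\mu_s)\big|\le(\lambda+2)\sqrt{s'-s}.$$

Now fix $i$, and apply Lemma 4.6(b) to the steps from $s'$ to $T$. Summation by parts, (5) and (G1) give
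$$\|K^T_i-\hat K^T_i\|\le\frac{\kappa}{\sqrt{T-s'}}\,\sup_J\Big\|\sum_{j=0}^J\Delta_j\Big\|\le\kappa\left(\frac{2\sqrt2\,(\lambda+2)}{\lambda^2}+\frac{\sqrt8}{B^{1/4}}\right).$$
The right side does not depend on $i$ and tends to $0$ as $B\to\infty$. This proves (7). ∎

## 5 Neural Network with Restored Stack Memory

We now show that the collapse occurs only at $\gamma=0$. The argument is the induction of Stogin, Mali and Giles (2020), with the strength of the sigmoid as a parameter. As in their paper, a PDA is deterministic. For each input symbol it performs one push, pop or idle operation, chosen from its state, that symbol and the top of its stack.

**Theorem 5.1.** Let $0<\gamma\le1$ and $H\ge16$. The language of any such PDA is recognized with tolerance $\epsilon=\gamma/16$ by a network using $\pi^\gamma$.

*Proof.* Encode states and stack symbols by one-hot vectors, and empty cells by zero. The controller rounds its arguments to the nearest $0/1$ vectors and outputs the exact transition of the PDA.

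We show by induction that the state is correct and that every stack coordinate is within $1/8$ of the correct bit. This holds initially. If it holds before a step, the arguments of $F$ are within $1/8+\epsilon<1/2$ of their correct values, so $F$ requests the correct operation.

The executed gate gives that operation weight at least $1-\epsilon$. Before $\varphi_\gamma$ is applied, each coordinate therefore has error at most $1/8+\epsilon<1/4$. The sigmoid term in $\varphi_\gamma$ then has error at most $1/(1+e^4)<1/16$. The new error is at most
$$(1-\gamma)\Big(\frac18+\epsilon\Big)+\frac\gamma{16}\le\frac18.\qquad∎$$

So, for every $\gamma>0$, all of these languages are stably recognized. At $\gamma=0$, the stably recognized languages are exactly the regular ones, since a rounding controller can simulate any finite automaton without using its stack.

## 6 Discussion and Complexity

**Other notions of stability.** Theorem 4.1 also applies in the following settings.

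- *Exact softmax gates.* Suppose all requested gate entries are at least some $\eta_0>0$, as they are for a three-way softmax with bounded logits. Decrease $\epsilon$ so that $\epsilon/3\le\eta_0$, and let the reference run execute the requested gates. Every run constructed in §4 then executes its requested gates too. Tolerance to errors in the state and the reading is thus enough to force regularity.
- *Isolated thresholds, with no noise.* Suppose in addition that the controller has finitely many states and reads the top only through finitely many affine threshold tests. If all tested values on exact runs stay a fixed distance from their thresholds, then small reading errors change nothing. Encoding the states by one-hot vectors reduces this to the previous case. This is an analogue of Rabin's theorem for stack networks.
- *Errors in the outputs.* Suppose $F$ is continuous and the network tolerates errors of some fixed size in each new state, gate and pushed vector. By uniform continuity, it satisfies Definition 3.4 for some $\epsilon$.

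**Size of the automaton.** The logarithm of the number of labels in §4.4 is at most
$$\tfrac34\ln B+\operatorname{poly}(n,m,1/\epsilon)\,\sqrt{\ln B}\,(\ln\ln B)^2.$$
Every largeness condition in the proof therefore holds with $\ln B$ polynomial in $n$, $m$ and $1/\epsilon$. So $N$ is at most doubly exponential in a polynomial of these parameters. We do not claim that this is optimal.

**Scope.** The errors are worst-case and may vary from step to step. The controller has a bounded state space, which excludes unbounded counters and attention over the input. Stacks that share their gates form one wider stack and are covered. The proof does not cover several independently gated stacks, or unboundedly many steps per input symbol.

## 7 Conclusion

We asked whether the stable nnPDA can be simplified by removing the sigmoid from its stack and compensating in the controller. We proved that this is impossible for every non-regular language. A linear stack can stably compare large quantities approximately, but any word that makes it deep can be replaced by a shorter word without the controller noticing. Any positive amount of the sigmoid removes this obstruction.
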